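# Distributed tracking under correlated heavy-tailed noises: A min-cut law for the moments of the error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a network of agents that tracks the state of a linear system. The process, sensing and communication noises have power-law tails, possibly with infinite variance or infinite mean, and are correlated through common sources. We determine which moments of the tracking error can be kept bounded. For a common tail index $\alpha$, the answer at each agent depends on one integer $d$, given by a min-cut formula. The critical order is
$$\min\{\alpha(d-1),\ \alpha\lceil d/2\rceil+\lfloor d/2\rfloor-1\}.$$
Linear relaying followed by a nonlinear decoder attains every lower order. For generic regression vectors, no protocol of bounded gain, linear or not, attains the critical order. In particular, a finite mean squared error (MSE) is possible if and only if $(d-1)\alpha>2$. We also find the critical order for every observable linear filtering problem with vector-valued power-law sources of unequal tail indices. Lipschitz estimators have critical order only $\alpha\lceil d/2\rceil$, and updates of consensus+innovations form cannot reach order $\alpha$. An example shows that correlation between sensing and communication noises can, by itself, turn an infinite MSE into a finite one.

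## 1 Introduction

We study the tracking of a moving parameter $\theta^t\in\mathbb R^M$ by agents that take scalar measurements and talk to their neighbors over noisy links. The increments of the parameter, the sensing noise and the communication noise may all have infinite variance. We ask when the MSE can nevertheless be finite and, more generally, which moments of the error can be finite.

For a static parameter, consensus+innovations estimators were analyzed under finite variances in [4], and under heavy-tailed communication noise in [2]. Vukovic, Jakovetic, Bajovic and Kar [1] allow correlated sensing and communication noises of infinite variance, as produced by common interference. They apply a bounded nonlinearity to each term of the update and obtain almost sure convergence, asymptotic normality and an MSE rate. They also show that removing either nonlinearity makes the MSE infinite. Their examples, and those of [3], examine how the nonlinearity, the correlation and the topology affect the asymptotic variance.

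In [1], the MSE is finite because every step is bounded. This mechanism fails once the parameter has heavy-tailed increments. A bounded update cannot follow a jump, while a linear update follows every outlier. An agent must decide which of the two has occurred, from messages that may themselves be outliers. Work on tracking over networks, such as [5, 6], does not cover this situation.

Centralized filters for heavy-tailed noise include linear filters for stable processes [7], Cauchy filters [8] and scale-mixture filters [9]. The Cauchy filter has a finite *conditional* variance, but this does not imply a finite MSE. In robust statistics, Jurečková [10] and He et al. [11] study the error tails of location and regression estimators, and [11] relates them to breakdown points. Okamura [12] bounds the error tail of a heavy-tailed maximum likelihood estimator. These three works concern a static parameter and independent scalar errors.

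For a bounded number of *adversarial* errors, minimum-distance conditions characterize secure state estimation [13] and network error correction [14]. Our integer $d$ is of this type. Counting correctable errors, however, yields only the exponent $\alpha\lceil d/2\rceil$. Random outliers seldom agree with each other, and an optimal estimator exploits this.

Three questions thus remain. 1) When does an infinite-variance filtering problem admit a finite MSE? 2) How does the answer depend on the network and on the noise correlation? 3) Which nonlinearities are needed?

**Contributions.** Put $\kappa_\alpha(1)=\alpha$, $\kappa_\alpha(\infty)=\infty$, and, for $2\le d<\infty$,
$$\kappa_\alpha(d)=\min_{1\le m\le\lfloor d/2\rfloor}\{\alpha(d-m)+m-1\}=\begin{cases}\alpha(d-1),&\alpha\le1,\\ \alpha\lceil d/2\rceil+\lfloor d/2\rfloor-1,&\alpha\ge1.\end{cases}\tag{1}$$
Our main result, Theorem 3, shows that the critical order at agent $i$ is $\kappa_\alpha(d_i)$, where $d_i$ is given by the min-cut formula (5). The converse allows arbitrary estimators and arbitrary nonlinear protocols of bounded gain. It is exact for almost every regression vector of the agent, and within $\min\{\alpha,1\}$ for all others. Theorem 2 answers the first question for general linear observations, unequal tail indices and vector-valued sources. Theorem 4 answers the third. No symmetry of the noise and no stability of the dynamics are required.

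We use several ideas from earlier work. Selecting noise scales by marginal likelihood is the principle of sparse Bayesian learning [15]. Generic linear relaying and cut arguments come from network coding [14, 16]. The lower bounds are versions of Le Cam's two-point method. The Lipschitz decoder in Theorem 4 follows the instance-optimality argument of compressed sensing [17].

**Paper organization.** Section 2 gives the model and Section 3 the algorithm. Section 4 states and proves the results. Section 5 works out examples, and Section 6 concludes. The Appendix contains the standard results we use and two auxiliary proofs.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|b\|_0$ for the number of nonzero entries of $b$, and $u\vee v$ for the entrywise maximum. For a set, $|\cdot|$ is its cardinality or its volume. Positive constants $c,C$ may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. All maps are Borel measurable.

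## 2 Problem model and basic assumptions

The state evolves as
$$\theta^t=A\theta^{t-1}+Gw^t,\qquad t=1,2,\dots,\tag{2}$$
from an unknown $\theta^0\in\mathbb R^M$. The vector $w^t=(w^t_1,\dots,w^t_K)$ collects *all* noise sources of step $t$, with $w_k^t\in\mathbb R^{\nu_k}$. A static parameter corresponds to $A=I$ and $G=0$.

There are $N$ agents on a graph. In step $t$, agent $i$ first measures $z_i^t=h_i^\top\theta^t+n_i^t$. A fixed positive number of communication rounds follows. In each round, each arc carries a fixed positive number of real symbols. Agent $i$ then forms an estimate $x_i^t$ from everything it has seen.

We call each measurement and each symbol of a step a *channel*. Sensor channels belong to round zero. The output of channel $e$ is
$$y_e^t=a_e^t+[Fw^t]_e.\tag{3}$$
For the sensor of agent $i$, $a_e^t=h_i^\top\theta^t$. For a link, $a_e^t$ is chosen by the sender. A column of $F$ with several nonzero entries represents common interference.

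**Assumption 1. Noise sources:** The vectors $w^t$ are i.i.d., with a density
$$p(w)\asymp\prod_{k=1}^K(1+\|w_k\|)^{-\nu_k-\alpha_k},\qquad \alpha_k>0.$$

This covers independent Student $t$ sources, symmetric or isotropic stable sources of index below two, and the density used in the examples of [1].

**Assumption 2. Network model and observability:**

1. The graph is undirected, simple and connected.
2. The pair $(A,H)$ is observable, where $H$ has rows $h_1^\top,\dots,h_N^\top$.
3. All sources are scalar and have the same index $\alpha$.
4. Each channel $e$ has a private source, also denoted by $e$. Its column in $F$ is the $e$-th unit vector, and its column in $G$ is zero.

For $A=I$, condition 2 is the observability condition of [1]. The columns of $F$ and $G$ for non-private sources are arbitrary. Theorems 1 and 2 do not use Assumption 2.

We say that agent $i$ *tracks at order* $q>0$ if
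$$\limsup_{t\to\infty}\ \sup_{\theta^0}\ \mathbb E\|x_i^t-\theta^t\|^q<\infty.$$

Write $e'\to e$ if the receiver of $e'$ sends $e$ in a later round. A map $\phi$ has *bounded gain* if, for some finite $\Lambda$,
$$\|\phi(y)-\phi(y')\|\le\Lambda(1+\|y-y'\|)\quad\text{for all }y,y'.\tag{4}$$
A protocol has bounded gain if every transmitted $a_e^t$ is a bounded-gain function of $(y^t_{e'})_{e'\to e}$. The function and $\Lambda$ may depend arbitrarily on $t$, on earlier steps, and on a random seed independent of the noise. Linear maps, bounded maps, medians, uniform quantizers, and their sums and compositions all qualify.

Let $P$ describe the direct effect of the sources on the channels:
$$[Pb]_e=\begin{cases}[Fb]_e+h_i^\top Gb,&e\text{ the sensor of agent }i,\\ [Fb]_e,&e\text{ a link}.\end{cases}$$
A *path to* $i$ is a sequence $e_1\to\dots\to e_l$, $l\ge1$, whose last channel is received by $i$. For a set $X$ of channels, $\operatorname{cut}_i(X)$ is the least size of a set of channels that meets every path from $X$ to $i$. Define
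$$d_i=\min_{b:\,Gb\ne0}\big\{\|b\|_0+\operatorname{cut}_i(\operatorname{supp}Pb)\big\},\tag{5}$$
with $d_i=\infty$ if $G=0$. This counts the outliers needed to move the state and hide the move from agent $i$.

Agent $i$, with sensor $e$, is called *sensitive* if $P_{ek}\ne0$ for every nonzero column $k$ of $G$. This holds for Lebesgue almost every $h_i$, and it implies $d_i\ge2$. It does not require the state to be observable from agent $i$ alone.

## 3 Proposed algorithm

The algorithm has three parts.

**Relaying.** Divide time into periods of $T=M+MN^2$ steps. On a link $e$, the sender transmits $\sum_{e'}\Gamma_{ee'}y_{e'}$. The sum runs over all channels that it received earlier in the current period. The coefficients $\Gamma$ are the same in every period. Almost every choice of them will work.

**Eliminating the initial state.** The agent uses a window of the last $n$ steps, starting at the beginning of a period. Let $\vartheta$ be the state just before the window, and let $y$ and $w$ stack the agent's data and the noises in the window. By linearity,
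$$y=\mathcal O\vartheta+\mathcal Bw,\qquad\theta^t=A^n\vartheta+\mathcal Lw.$$
Our windows will satisfy $\ker\mathcal O\subseteq\ker A^n$, so that $A^n=J\mathcal O$ for some $J$. Let $Q$ be the orthogonal projection onto $(\operatorname{range}\mathcal O)^\perp$. With $\bar B=Q\mathcal B$ and $\bar L=\mathcal L-J\mathcal B$,
$$Qy=\bar Bw,\qquad\theta^t=Jy+\bar Lw.\tag{6}$$

**Nonlinear decoding.** It remains to estimate $Lw$ from $Bw$ for a given pair $(B,L)$. For a set $S$ of sources, let $B_S$ consist of their columns, and put
$$r(S)=\operatorname{rank}B_S,\qquad\alpha(S)=\sum_{k\in S}\alpha_k.$$
For a nonnegative vector $u$ with level sets $U_s=\{k:u_k\ge s\}$, put
$$r(u)=\int_0^\infty r(U_s)\,ds,\qquad\alpha(u)=\sum_k\alpha_ku_k,\qquad D_u=\{w:\|w_k\|\le2^{u_k}\ \text{for all }k\}.$$
Given $z\in\operatorname{range}B$, choose the nonnegative integer vector
$$\hat u=\operatorname*{argmin}\{\alpha(u)+r(u):\ z\in BD_u\},\tag{7}$$
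with ties broken lexicographically. Let $\hat w$ be the least-norm point of $D_{\hat u}$ with $B\hat w=z$, and set $\Psi_{B,L}(z)=L\hat w$. The agent's estimate is
$$x_i^t=Jy+\Psi_{\bar B,\bar L}(Qy).\tag{8}$$

In (7), $2^{-\alpha(u)}$ is the order of the probability of noise magnitudes $2^{u_k}$, and $2^{r(u)}$ is the order of the volume over which such noise spreads the data. The algorithm uses the system matrices and the tail indices, but not the density $p$. By (6), its error does not depend on $\theta^0$.

## 4 Theoretical results

Subsection 4.1 defines the exponent of a pair $(B,L)$, and Subsection 4.2 shows that it is the critical order for estimating $Lw$ from $Bw$. Subsections 4.3 and 4.4 treat tracking from linear observations and over the network. Subsection 4.5 treats restricted nonlinearities.

### 4.1 Setting up analysis

A set $S$ of sources *masks* $(B,L)$ if some $b$ supported in $S$ has $Bb=0$ and $Lb\neq0$. If $S$ does not mask, then $L_S=J_SB_S$ for some matrix $J_S$. For nonnegative vectors $u,v$, define
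$$\ell(u)=\max_{S\text{ masks}}\ \min_{k\in S}u_k,\qquad\eta(u,v)=\alpha(u)+r(u\vee v)-r(v),$$
$$\mathcal E(u,v)=\max\{\eta(u,v),\eta(v,u)\},\qquad\kappa(B,L)=\min\{\mathcal E(u,v):\ \ell(u\vee v)\ge1\}.\tag{9}$$
If no set masks, we put $\kappa(B,L)=\infty$. In that case $Bw$ determines $Lw$, and $\Psi_{B,L}$ makes no error.

Otherwise the minimum is attained, because $\mathcal E$ is Lipschitz and $\eta(u,v)\ge\alpha(u)$. We identify sets with their indicator vectors, so that
$$\eta(u,v)=\int_0^\infty\eta(U_s,V_s)\,ds,\qquad\eta(U,V)\ge\alpha(U).\tag{10}$$
Homogeneity, and the choice $u=v=S$, give
$$\mathcal E(u,v)\ge\kappa(B,L)\,\ell(u\vee v),\qquad\alpha(S)\ge\kappa(B,L)\ \text{ if $S$ masks}.\tag{11}$$

**Lemma 1.** *Let all sources be scalar with index $\alpha$, and let $d$ be the least size of a masking set. Then $\kappa(B,L)=\kappa_\alpha(d)$.*

*Proof.* The cases $d=1$ and $d=\infty$ are immediate, so let $2\le d<\infty$.

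An inclusion-minimal masking set $\Delta$ has rank $|\Delta|-1$. Otherwise $\ker B_\Delta$ would have dimension at least two. Every vector in its reduced echelon basis would then have a zero entry, and one of these vectors would have $Lb\ne0$, contradicting minimality. The kernel vector has full support in $\Delta$, so every proper subset of $\Delta$ has independent columns. It also follows that every masking set has rank at least $d-1$.

Take $|\Delta|=d$. Obtain $U$ and $V$ by deleting from $\Delta$ two disjoint sets of size $m\geq1$. Then $\mathcal E(U,V)=\alpha(d-m)+m-1$, so $\kappa(B,L)\le\kappa_\alpha(d)$.

Conversely, let $\ell(u\vee v)\ge1$. Then $U_s\cup V_s$ masks for every $s\le1$. If $\alpha\le1$, then for these $s$,
$$\eta(U_s,V_s)+\eta(V_s,U_s)\ge\alpha\big(|U_s|+|V_s|+2r(U_s\cup V_s)-r(U_s)-r(V_s)\big)\ge2\alpha(d-1).$$
Hence $\mathcal E(u,v)\ge\alpha(d-1)$ by (10).

If $\alpha\ge1$, put $a=\int_0^1|U_s|ds$ and $a'=\int_0^1|V_s|ds$, and suppose $a\ge a'$. Since $|U_1|+|V_1|\ge d$, we have $a\ge\lceil d/2\rceil$. Therefore
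$$\eta(u,v)\ge\alpha a+d-1-a'\ge(\alpha-1)\lceil d/2\rceil+d-1=\kappa_\alpha(d).\qquad\blacksquare$$

### 4.2 One-shot estimation

**Theorem 1 (One-shot estimation).** *Let $w$ have a density as in Assumption 1, and let $\kappa=\kappa(B,L)$.*

1. *$\mathbb E\|\Psi_{B,L}(Bw)-Lw\|^q<\infty$ for every $0<q<\kappa$.*
2. *If $\kappa<\infty$, then $\mathbb E\|\psi(Bw)-Lw\|^\kappa=\infty$ for every map $\psi$.*

The vectors $u$ and $v$ in (9) are two competing explanations of the data, with noise magnitudes $R^{u_k}$ and $R^{v_k}$. Noise of type $u$ that is also compatible with $v$ has probability of order $R^{-\eta(u,v)}$. The decoder errs only under the less likely explanation, which accounts for the maximum in $\mathcal E$.

The following lemma is proved in Appendix B. Densities are taken on $\operatorname{range}B$.

**Lemma 2.** *Let $X_u$ and $X_v'$ be independent and uniform on $D_u$ and $D_v$. Let $g_u$ be the density of $BX_u$. Uniformly in $u,v$,*
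$$g_u\le C2^{-r(u)},\qquad\int g_ug_v\ge c2^{-r(u\vee v)},\qquad\mathbb P(BX_u\in BD_v)\le C2^{r(v)-r(u\vee v)}.$$

*Proof of Theorem 1.* We may assume $\kappa<\infty$. With $u$ ranging over nonnegative integer vectors, Assumption 1 gives
$$c\,\sup_u2^{-\alpha(u)}\frac{\mathbf 1_{D_u}}{|D_u|}\ \le\ p\ \le\ C\sum_u2^{-\alpha(u)}\frac{\mathbf 1_{D_u}}{|D_u|}.\tag{12}$$
For the upper bound at a point $w$, use the smallest $u$ with $w\in D_u$.

*Part 1.* Suppose that $w\in D_u$ and that (7) selects $v$. Then $Bw\in BD_v$ and $\alpha(v)+r(v)\le\alpha(u)+r(u)$. The last inequality is equivalent to $\eta(u,v)=\mathcal E(u,v)$.

The vector $b=w-\hat w$ lies in $\ker B\cap2D_{u\vee v}$. The set $S=\{k:u_k\vee v_k>\ell(u\vee v)\}$ does not mask. Hence $Lb=(L_{S^c}-J_SB_{S^c})b_{S^c}$, and
$$\|Lb\|\le C2^{\ell(u\vee v)}.$$
By (12), Lemma 2 and (11),
$$\mathbb E\|L\hat w-Lw\|^q\le C\sum_{u,v:\ \eta(u,v)=\mathcal E(u,v)}2^{q\ell(u\vee v)-\eta(u,v)}\le C\sum_{u,v}2^{-(1-q/\kappa)\mathcal E(u,v)}.$$
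The series converges because $\mathcal E(u,v)\ge(\alpha(u)+\alpha(v))/2$.

*Part 2.* Let $(u^*,v^*)$ attain the minimum in (9). For an integer $j\geq 1$, put $u=\lceil ju^*\rceil$ and $v=\lceil jv^*\rceil$. Then $\mathcal E(u,v)\le\kappa j+C$. Let $(\omega,\omega')$ be uniform on the symmetric convex set
$$\mathcal K=\{(\omega,\omega')\in D_u\times D_v:\ B\omega=B\omega'\}.$$
By Lemma 2 and (12), the density of $\omega$ is
$$\frac{\mathbf 1_{D_u}(\omega)\,g_v(B\omega)}{|D_u|\int g_ug_v}\le C2^{\eta(u,v)}p(\omega)\le C2^{\kappa j}p(\omega).$$
By symmetry, the density of $\omega'$ is also at most $C2^{\kappa j}p$.

There is a unit vector $b$ with $Bb=0$ and $Lb\ne0$, supported where $u^*\vee v^*\ge1$. Split its coordinates as $b=b'+b''$, with $b'$ supported where $u^*\ge1$ and $b''$ where $v^*\ge1$. Then $2^j(b',-b'')\in\mathcal K$. Thus the linear functional $\langle Lb,L(\omega-\omega')\rangle$ has a range of length at least $c2^j$ on $\mathcal K$. By (A1) in Appendix A, its density is at most $C2^{-j}$. Consequently, for some $\varepsilon>0$ independent of $j$,
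$$\mathbb P\big(\|L\omega-L\omega'\|>2\varepsilon2^j\big)\ge\tfrac12.$$
Since $\psi(B\omega)=\psi(B\omega')$, on this event one of the two errors exceeds $\varepsilon2^j$. The density bounds now give
$$\mathbb P\big(\|\psi(Bw)-Lw\|>\varepsilon2^j\big)\ge c2^{-\kappa j}\quad\text{for all }j.$$
A finite moment of order $\kappa$ would make the left side $o(2^{-\kappa j})$. $\blacksquare$

### 4.3 Tracking from linear observations

**Theorem 2 (Linear filtering).** *Let Assumption 1 hold. Suppose that an estimator observes $y^t=H_0\theta^t+F_0w^t$, where $(A,H_0)$ is observable and $F_0$ is arbitrary. Then the state (2) can be tracked at order $q$ if and only if*
$$q<\kappa(H_0G+F_0,\ G).$$
*In that case, estimator (8) with a fixed, sufficiently long window tracks at order $q$.*

The threshold does not involve $A$. It is the threshold of an estimator that is told $\theta^{t-1}$ exactly. Thus uncertainty about the past costs no moments, even for an unstable system.

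**Setting up the proof.** Put $B=H_0G+F_0$. Call a trajectory $(\vartheta,w)$ over a window *silent* if its data $y$ vanish. By (6), a set of (source, time) pairs masks $(\bar B,\bar L)$ exactly when it supports the noise of a silent trajectory with nonzero final state. For a set $S$ of such pairs, let $S^\tau$ be its slice at time $\tau$, and $S^{<\tau}$ its part before $\tau$. Barred quantities refer to $(\bar B,\bar L)$, and unbarred ones to $(B,G)$.

**Lemma 3.** *Let $0<\kappa_0\le\kappa(B,G)$ be finite, and let $n_0=M\lceil2\kappa_0/\min_k\alpha_k\rceil$. For a window of length $n=2n_0$, we have $\ker\mathcal O\subseteq\ker A^n$ and $\kappa(\bar B,\bar L)\ge\kappa_0$.*

*Proof.* Number the times $1,\dots,n$. Silent trajectories have two properties.

(a) If the noise vanishes at $M$ consecutive times, the state vanishes at the last of them, by observability. This gives the kernel inclusion. A set $S$ with $\alpha(S)<2\kappa_0$ leaves such a run inside any $n_0$ consecutive times.

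(b) If $\theta^{\tau-1}=0$, then $Bw^\tau=0$. If moreover the support of $w^\tau$ does not mask $(B,G)$, then $\theta^\tau=0$.

Suppose that $S=U_1\cup V_1$ masks $(\bar B,\bar L)$ but $\bar{\mathcal E}(u,v)<\kappa_0$. Then $\alpha(S)\le\alpha(u)+\alpha(v)<2\kappa_0$. By (a) and (b), some slice $S^\tau$ with $\tau>n_0$ masks $(B,G)$. Fix this $\tau$.

We first show that, for any sets $U,V$,
$$\alpha(V^{<\tau})<\kappa_0\quad\Longrightarrow\quad\bar r(U\cup V)-\bar r(V)\ge r(U^\tau\cup V^\tau)-r(V^\tau).\tag{13}$$
Let $b$ be supported in $U$ at time $\tau$ only, with $\bar Bb\in\operatorname{range}\bar B_V$. Then some silent trajectory has noise $b+b'$, with $b'$ supported in $V$. By (11), no slice of $V$ before $\tau$ masks. Properties (a) and (b) give $\theta^{\tau-1}=0$, and hence $Bb^\tau\in\operatorname{range}B_{V^\tau}$.

Thus the kernel of the map $b\mapsto\bar Bb$ modulo $\operatorname{range}\bar B_V$ lies in the kernel of $b\mapsto Bb^\tau$ modulo $\operatorname{range}B_{V^\tau}$. The rank of the first map is at most $\bar r(U\cup V)-\bar r(V)$. The rank of the second is $r(U^\tau\cup V^\tau)-r(V^\tau)$. This proves (13).

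We now build a pair for the one-step problem. Let $s_0$ be the supremum of the $s\in(0,1]$ for which both $\alpha(U_s)$ and $\alpha(V_s)$ are at least $\kappa_0$, with $s_0=0$ if there are none. Call a set $U$ *heavy* if $\alpha(U^{<\tau})\ge\kappa_0$. For $s_0<s\le1$, define
$$U_s'=\begin{cases}U_s^\tau\cup V_s^\tau,&U_s\text{ heavy},\\U_s^\tau,&\text{otherwise},\end{cases}$$
and define $V_s'$ symmetrically. At these levels $U_s$ and $V_s$ are not both heavy. We claim that
$$\eta(U_s',V_s')\le\bar\eta(U_s,V_s).\tag{14}$$

- If neither set is heavy, this follows from (13).
- If $U_s$ is heavy, then $\alpha(V_s)<\kappa_0\le\alpha(U_s^{<\tau})$. Hence $\alpha(U_s')\le\alpha(U_s)$, and (13) applies again.
- If $V_s$ is heavy, then $U_s'\subseteq V_s'$. The left side equals $\alpha(U_s^\tau)\le\alpha(U_s)$.

The same inequality holds with $U$ and $V$ exchanged.

Both new families decrease in $s$. Put $u_k'=\int_{s_0}^1\mathbf 1\{k\in U_s'\}ds$, and define $v'$ likewise. Since $S^\tau$ masks, $\ell(u'\vee v')\ge1-s_0$. Each level below $s_0$ contributes at least $\kappa_0$ to the integrands of both $\bar\eta(u,v)$ and $\bar\eta(v,u)$. By (10), (14) and (11),
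$$\bar{\mathcal E}(u,v)\ge\kappa_0s_0+\mathcal E(u',v')\ge\kappa_0,$$
a contradiction. $\blacksquare$

*Proof of Theorem 2.* If $q<\kappa(B,G)$, apply Lemma 3 with $\kappa_0>q$, and then Theorem 1 to (6). The resulting bound depends neither on $t\ge n$ nor on $\theta^0$.

Conversely, condition on $w^1,\dots,w^{t-1}$ and on any random seed. What remains is to estimate $Gw^t$ from $Bw^t$. By Theorem 1, every conditional error moment of order $q\ge\kappa(B,G)$ is infinite. $\blacksquare$

### 4.4 Tracking over the network

**Theorem 3 (Min-cut law).** *Let Assumptions 1 and 2 hold.*

1. *For almost every $\Gamma$, every agent $i$ and every $q<\kappa_\alpha(d_i)$, the algorithm of Section 3 with sufficiently long bounded windows tracks at order $q$.*
2. *Let $d_i<\infty$ and let agent $i$ be sensitive. For every protocol of bounded gain, every estimator, every $\theta^0$ and every $t\ge1$,*
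$$\mathbb E\|x_i^t-\theta^t\|^q=\infty\quad\text{for all }q\ge\kappa_\alpha(d_i).$$
*If agent $i$ is not sensitive, the same holds for $q\ge\kappa_\alpha(d_i)+\min\{\alpha,1\}$.*

*In particular, under protocols of bounded gain, a sensitive agent can track with bounded MSE if and only if $(d_i-1)\alpha>2$.*

One linear protocol is therefore optimal for all sensitive agents at once. For $1<\alpha\le2$, the finite-mean and infinite-variance regime of [1], the MSE criterion reads $d_i\ge3$.

**Remark 1.** Formula (1) changes form at the Cauchy index $\alpha=1$. For $\alpha>1$, the dominant failure is that about half of the $d_i$ sources produce outliers that agree with each other. For $\alpha<1$, agreement is rarer than one more outlier, and the dominant failure has $d_i-1$ unrelated outliers.

**Setting up the proof.** Over the first $n\le T$ steps of a period, the vector of all channel outputs equals $(I-\Gamma)^{-1}\pi$. Here $\pi$ collects the measurements and the link noises. Agent $i$ sees $\mathcal T\pi$, where $\mathcal T$ consists of the rows of $(I-\Gamma)^{-1}$ for the channels it receives. Define $\operatorname{cut}^*$ like $\operatorname{cut}_i$, but with paths that may extend across these $n$ steps. The next lemma is proved in Appendix C.

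**Lemma 4.** *Fix a matrix $\mathcal P$ whose rows are indexed by these channels. For almost every $\Gamma$, there is a set $X$ of channels such that $W=\{b:\operatorname{supp}\mathcal Pb\subseteq X\}$ satisfies*
$$\ker\mathcal{TP}\subseteq W,\qquad\dim W=\operatorname{cut}^*(X)+\dim\ker\mathcal{TP}.$$

**Lemma 5.** *For almost every $\Gamma$ and every agent $i$, the following hold for trajectories that are silent at $i$.*

*(a) A trajectory over a complete period with no noise ends at state zero.*

*(b) A trajectory over the first $n\le T$ steps of a period, which starts at state zero and has fewer than $d_i$ nonzero noise entries, ends at state zero.*

*Proof.* (a) For every $\Gamma$, the map from the initial state to the agent's noise-free data vanishes on $\ker A$. Consider the zero-one coefficients that route the $MN$ measurements of the first $M$ steps to $i$, giving each measurement its own $N$ later steps. By observability, the kernel is then exactly $\ker A$. The entries of the map are polynomials in $\Gamma$, so it attains this maximal rank for almost every $\Gamma$.

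(b) Fix a set $S$ of fewer than $d_i$ (source, time) pairs. Let $\mathcal P$ map noise in $\mathbb R^S$ to $\pi$, from initial state zero. Apply Lemma 4 to each of the finitely many triples $(i,n,S)$.

Suppose that some $w\in\ker\mathcal{TP}$ has $Gw^\tau\ne0$ at some time. Then $w\in W$ and $\dim W\ge\operatorname{cut}^*(X)+1$. Every vector in a reduced echelon basis of $W$ has at least $\dim W-1$ zero entries. Hence some basis vector $b$ satisfies
$$\|b\|_0\le|S|-\operatorname{cut}^*(X),\qquad Gb^\tau\ne0\ \text{ for some }\tau.$$
Take the first such $\tau$. The state driven by $b$ is zero before $\tau$, so the part of $\mathcal Pb$ at step $\tau$ is $Pb^\tau$. Its support lies in $X$. Paths within step $\tau$ are among the paths that define $\operatorname{cut}^*$. Therefore
$$d_i\le\|b^\tau\|_0+\operatorname{cut}_i(\operatorname{supp}Pb^\tau)\le\|b\|_0+\operatorname{cut}^*(X)\le|S|,$$
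a contradiction. So $Gw^\tau=0$ at all times. $\blacksquare$

For the converse, fix a protocol of bounded gain and a step $t$. Condition on all earlier noise and on the seed, and write $w=w^t$. The channel outputs are
$$y_e(w)=\phi_e\big((y_{e'}(w))_{e'\to e}\big)+[Pw]_e,\tag{15}$$
where $\phi_e$ has bounded gain and is constant for sensors. Constants below may depend on the conditioning.

**Lemma 6.** *Let $d=d_i<\infty$. There are a vector $b$ with $Gb\ne0$, a set $\Delta\supseteq\operatorname{supp}b$ of $d$ sources, and maps $w\mapsto w'=\Phi_\lambda(w)$, $\lambda\ge1$, with the following properties.*

1. *Agent $i$ receives the same data under $w$ and $w'$, and $Gw'=Gw+\lambda Gb$.*
2. *$w_k'=w_k$ outside $\Delta$, $w_k'=w_k+\lambda b_k$ on $\operatorname{supp}b$, and $\|w'-w\|\le C\lambda$.*
3. *For every set $S$, the map that replaces $w_k$ by $w_k'$ for $k\in S$ is a bijection preserving Lebesgue measure.*

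*If agent $i$ is sensitive, we can take $\|b\|_0\ge2$.*

*Proof.* Let $b$ attain (5), with a minimum cut $Y$. We identify $Y$ with its private sources. Then $b$ vanishes on $Y$. Otherwise, setting those entries to zero would lower $\|b\|_0$, preserve $Gb$, and leave $Y$ a cut.

Suppose that $i$ is sensitive and $\|b\|_0=1$. Its sensor $e$ then lies in $\operatorname{supp}Pb$, and hence in $Y$. Set $b_e=-[Pb]_e$ and remove $e$ from $Y$. A sensor can only be the first channel of a path, so the new $Y$ is a cut for the new $b$. This gives a minimizer with $\|b\|_0=2$.

Put $\Delta=\operatorname{supp}b\cup Y$. For $k\notin Y$, let $w_k'=w_k+\lambda b_k$. For $e\in Y$, in the order of the rounds, choose $w_e'$ so that $y_e(w')=y_e(w)$. By (15), this determines $w_e'$ uniquely.

Order the sources with those outside $Y$ first and those in $Y$ by round. Each difference $w_k'-w_k$ then depends only on earlier coordinates. Property 3 follows from Fubini's theorem. Property 2 follows from (4), by induction over the rounds.

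Finally, suppose that $y_e(w')\ne y_e(w)$. Then $e\notin Y$, and either $[Pb]_e\ne0$ or the output of some $e'\to e$ has changed. Tracing backwards gives a path from $\operatorname{supp}Pb$ to $e$ that avoids $Y$. So $i$ does not receive $e$. Private sources have zero columns in $G$, which completes property 1. $\blacksquare$

*Proof of Theorem 3.* *Part 1.* Choose a finite $d\le d_i$ with $q<\kappa_\alpha(d)$. Let the window consist of the current period up to time $t$ and the $d$ complete periods before it.

Consider a silent trajectory with fewer than $d$ nonzero noise entries. One complete period is free of noise, and by Lemma 5(a) it ends at state zero. By Lemma 5(b), the state is zero at the end of every later period and at time $t$.

With no noise at all, this gives the kernel inclusion needed for (6). In general, it shows that every masking set of $(\bar B,\bar L)$ has at least $d$ elements. Since $\kappa_\alpha$ is nondecreasing, Lemma 1 and Theorem 1 bound the $q$-th error moment. There are only $T$ different window shapes, so the bound is uniform in $\theta^0$ and in all large $t$.

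*Part 2.* Use Lemma 6. Partition $\Delta$ into sets $\Delta_1,\Delta_2,\Delta_3$ of sizes $m,m,d-2m$, where $0\le m\le d/2$. For $R\ge1$ and $\lambda\in[R,2R]$, let $W_\lambda$ be the set of $w$ such that
$$|w_k|\le1\ \ (k\in\Delta_1\cup\Delta^c),\qquad|w_k'|\le1\ \ (k\in\Delta_2),\qquad|w_k|\le R\ \ (k\in\Delta_3).$$
By property 3, $|W_\lambda|=2^KR^{d-2m}$. By property 2, for $w\in W_\lambda$ each of $w,w'$ has at most $d-m$ entries of modulus above one, and these are at most $CR$. Hence
$$p(w),\ p(w')\ge cR^{-(1+\alpha)(d-m)}.$$

Let $\Omega_R$ be the set of noise values at which the error is at least $R\|Gb\|/2$. By property 1, at least one of $w,w'$ lies in $\Omega_R$. Since $\Phi_\lambda$ preserves Lebesgue measure,
$$\mathbb P(\Omega_R\cap W_\lambda)+\mathbb P(\Omega_R\cap\Phi_\lambda W_\lambda)\ge cR^{-\alpha(d-m)-m}.\tag{16}$$
So the conditional moment of order $\alpha(d-m)+m$ is infinite. Taking $m=0$ for $\alpha\le1$, and $m=\lfloor d/2\rfloor$ otherwise, proves the assertion for an arbitrary agent.

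For a sensitive agent, let $m\ge1$ and choose the partition so that $\operatorname{supp}b$ contains some $k_1\in\Delta_1$ and $k_2\in\Delta_2$. A point $w\in W_\lambda$ satisfies $|w_{k_2}+\lambda b_{k_2}|\le1$. A point $w'\in\Phi_\lambda W_\lambda$ satisfies $|w'_{k_1}-\lambda b_{k_1}|\le1$. Thus a given point belongs to either set only for a set of $\lambda$ of measure at most $C$. Integrating (16) over $[R,2R]$ gives
$$\mathbb P(\Omega_R)\ge cR^{-(\alpha(d-m)+m-1)}.$$
With the minimizing $m$ from (1), the conditional moment of order $\kappa_\alpha(d)$ is infinite. So is the unconditional one.

The MSE criterion follows because, for $d\ge2$, $\kappa_\alpha(d)>2$ holds exactly when $(d-1)\alpha>2$. $\blacksquare$

**Remark 2.** Part 1 uses only the upper bound on $p$, and part 2 only the lower bound. If the scalar sources have indices in $[\alpha_-,\alpha_+]$, the critical order of a sensitive agent therefore lies between $\kappa_{\alpha_-}(d_i)$ and $\kappa_{\alpha_+}(d_i)$.

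### 4.5 Restricted nonlinearities

**Theorem 4 (Restricted estimators).** *Let Assumptions 1 and 2 hold, and let $G\ne0$.*

1. *Suppose that the protocol must have bounded gain, and that $x_i^t$ must also be a bounded-gain function of the data of step $t$. Then agent $i$ can track at order $q$ if and only if $q<\alpha\lceil d_i/2\rceil$. A Lipschitz estimator suffices.*
2. *Suppose that there is one round per step, that each symbol is an affine function of the sender's current measurement, and that*
$$x_i^t=\sum_{e\text{ received by }i}\Psi_e(y_e^t).\tag{17}$$
*The affine functions and the maps $\Psi_e:\mathbb R\to\mathbb R^M$ are arbitrary and may depend on the past. Then $\mathbb E\|x_i^t-\theta^t\|^\alpha=\infty$ for every $t\ge1$.*

The threshold in part 1 is strictly below $\kappa_\alpha(d_i)$ whenever $d_i\ge4$. Form (17) contains the consensus+innovations update of [1], with or without a prediction step, for every choice of step sizes and componentwise nonlinearities. For $\alpha\le2$, no such update tracks with finite MSE on any graph.

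*Proof.* *Part 1.* Use the protocol and windows of Theorem 3 with $d=d_i$. Let $\Sigma$ be the set of vectors with fewer than $\lceil d/2\rceil$ nonzero entries. For $b,b'\in\Sigma$, the support of $b-b'$ does not mask, so
$$\|\bar L(b-b')\|\le C\|\bar B(b-b')\|.$$
Extend $\bar Bb\mapsto\bar Lb$ from $\bar B\Sigma$ to a Lipschitz map on the whole space, and use it in (8). Its error is at most $C\operatorname{dist}(w,\Sigma)$. This exceeds $R$ only if $\lceil d/2\rceil$ entries of $w$ have modulus above $cR$. That event has probability $O(R^{-\alpha\lceil d/2\rceil})$.

For the converse, use Lemma 6 with $\lambda=R$, and choose $S\subseteq\Delta$ of size $\lceil d/2\rceil$. By properties 2 and 3, there is a $w$ supported in $S$ for which $w'$ is supported in $\Delta\setminus S$. Both have norm at most $CR$, and at one of them the error is at least $R\|Gb\|/2$.

The error is a bounded-gain function of the noise. For small $\varepsilon$ and large $R$, it therefore exceeds $cR$ on a box around that point, of half-width $\varepsilon R$ in its nonzero coordinates and one in the others. This box has probability at least $cR^{-\alpha\lceil d/2\rceil}$, so the moment of that order is infinite.

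*Part 2.* Condition on the past. Finiteness of moments is unchanged if we take the sources independent, with densities proportional to $f(s)=(1+|s|)^{-1-\alpha}$. Suppose that the error has a finite moment of order $\alpha$.

The private source of a channel $e$ received by $i$ enters $y_e$ additively. It affects neither the state nor any other term of (17). Fubini's theorem, and the fact that translates of $f$ are comparable to $f$, give $\int\|\Psi_e\|^\alpha f<\infty$.

Each $y_e$ is a nonconstant affine function of the sources. Its density is at most $Cf$, since $f*f\le Cf$. So every $\Psi_e(y_e)$ has a finite moment of order $\alpha$, and then so does $Gw^t$. This is false for $G\ne0$. $\blacksquare$

## 5 Analytical examples

Private sources can be left out of the minimization in (5). Deleting one from $b$ lowers $\|b\|_0$ by one and raises the cut by at most one.

**Example 1 (Topology).** Take a scalar state, $h_i=1$, one round with one symbol per arc, and independent process, sensing and communication noises of index $\alpha$. A jump reaches agent $i$ along $\deg(i)+1$ disjoint paths, so $d_i=\deg(i)+2$. The MSE can be bounded if and only if
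$$(\deg(i)+1)\,\alpha>2.$$
The examples of [1] use a 3-regular graph and $\alpha=1.05$. For these values the critical order is $4.15$. It drops to $3.15$ for Lipschitz estimators, and to at most $1.05$ for updates of the form (17). On a ring with Cauchy noises, the critical order is $3$ and the Lipschitz one is $2$. There a finite MSE is attainable, but no Lipschitz estimator attains it.

**Example 2 (Correlation of sensing and communication noises).** In Example 1, let $1<\alpha\le2$ and $N\geq2$. Add a common interference term $\zeta^t$ of index $\alpha$ to every sensing noise, and fix $\rho\ne0$. We compare two systems.

In the first, $\rho\tilde\zeta^t$ is added to every communication noise, where $\tilde\zeta^t$ is an independent copy of $\zeta^t$. A jump and an opposite value of $\zeta^t$ affect no channel. Hence $d_i=2$, and every agent has infinite MSE.

In the second, $\rho\zeta^t$ is added instead. The same pair of outliers now appears on all $\deg(i)$ incoming links. Formula (5) gives $d_i=\deg(i)+2\ge3$, and every agent can track with bounded MSE.

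The sensing noise vector has the same law in both systems, and so does the communication noise vector. Only their dependence differs.

**Example 3 (A vector-valued source).** A fusion center sees $N$ measurements $\theta^t+n_i^t$ of a scalar state. The process noise has index $\alpha_1$. The sensing noise is one $N$-dimensional source of index $\alpha_2$, such as a multivariate Student $t$ vector. Then $r(\{1\})=1$ and $r(\{2\})=r(\{1,2\})=N$, and only $\{1,2\}$ masks.

If $u$ or $v$ in (9) has both entries at least one, then $\mathcal E(u,v)\ge\alpha_1+\alpha_2$. Otherwise we may assume that $u_1\ge1$, $v_2\ge1$ and $u_2=s<1$. Then
$$\eta(u,v)\ge\alpha_1+s\alpha_2,\qquad\eta(v,u)\ge\alpha_2+(1-s)(N-1),$$
with equality for $u=(1,s)$ and $v=(0,1)$. Minimizing over $s$, Theorem 2 gives the critical order
$$\max\Big\{\alpha_1,\ \alpha_2+\alpha_1\frac{N-1}{N-1+\alpha_2}\Big\}.$$
For $\alpha_1=\alpha_2=1$, this is $2-1/N$. Under multivariate Cauchy sensing noise, no number of sensors gives a finite MSE. Under independent Cauchy noises, three sensors do.

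## 6 Conclusion

We have characterized the error moments attainable when a linear system is tracked under correlated power-law noises. For a fixed linear observation model, the critical order is the one-step exponent (9). Over a network with a common tail index, it is an explicit function of a min-cut, and generic linear relaying attains it.

Some questions remain open. For agents that are not sensitive, our bounds differ by $\min\{\alpha,1\}$. For unequal tail indices, we have not identified the best protocol. Finally, the search in (7) is finite but exponential in the number of sources, and we have not optimized the value of the MSE when it is finite.

## Appendix

### A. Some standard results

**Brunn's theorem [18].** Let $\mathcal K\subset\mathbb R^n$ be a convex body, and let $\Pi$ be a linear surjection whose kernel has dimension $k\ge1$. Then $z\mapsto\operatorname{vol}_k(\mathcal K\cap\Pi^{-1}z)^{1/k}$ is concave on $\Pi\mathcal K$.

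Suppose that $\mathcal K=-\mathcal K$, and let $g$ be the density of the image under $\Pi$ of the uniform law on $\mathcal K$. Concavity and symmetry give $g\le g(0)$, and $g\ge2^{-k}g(0)$ on $\frac12\Pi\mathcal K$. Hence
$$\frac1{|\Pi\mathcal K|}\le g(0)=\sup g\le\frac{2^n}{|\Pi\mathcal K|}.\tag{A1}$$
This is immediate for $k=0$. A zero-dimensional space is given volume one.

**Menger's theorem [19].** In a finite digraph, the largest number of vertex-disjoint paths from one vertex set to another equals the least size of a vertex set meeting all such paths.

**Edmonds' matroid intersection theorem [19].** For two matroids with rank functions $r_1,r_2$ on the same finite set, the largest common independent set has size $\min_X\{r_1(X)+r_2(X^c)\}$.

**McShane's theorem [20].** A real Lipschitz function on a subset of a metric space extends to the whole space with the same Lipschitz constant. We apply it to each coordinate.

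### B. Proof of Lemma 2

We may assume that $B$ has full row rank. The set $D_u$ lies between the ellipsoid $\{\sum_k4^{-u_k}\|w_k\|^2\le1\}$ and its dilate by $\sqrt K$. Hence
$$|BD_u|^2\asymp\det\sum_k4^{u_k}B_kB_k^\top.$$
Give each column of $B_k$ the weight $u_k$. By the Cauchy–Binet formula, the determinant is comparable to $4^\mu$, where $\mu$ is the largest total weight of a column basis.

A basis has at most $r(U_s)$ columns of weight at least $s$. A basis chosen greedily by decreasing weight attains this bound for every $s$. Integrating over $s$ gives $\mu=r(u)$. So $|BD_u|\asymp2^{r(u)}$, and (A1) gives the first assertion.

Next, $B(X_u-X_v')$ is a linear image of the uniform law on $D_u\times D_v$. Its support lies between $BD_{u\vee v}$ and $2BD_{u\vee v}$. By (A1), its density is largest at zero, where it equals
$$\int g_ug_v\asymp2^{-r(u\vee v)}.$$
This proves the second assertion.

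Finally, $BX_u\in BD_v$ implies $B(X_u-X_v')\in2BD_v$. The latter event has probability at most $C2^{r(v)}2^{-r(u\vee v)}$. $\blacksquare$

### C. Proof of Lemma 4

Let $\mathcal T_X$ denote the columns of $\mathcal T$ in $X$, and $\mathcal P_X$ the rows of $\mathcal P$ in $X$. All entries of $\mathcal T$ are polynomials in $\Gamma$. A lower bound on a rank that holds for one $\Gamma$ therefore holds for almost every $\Gamma$.

We first compute $\operatorname{rank}\mathcal T_X$. If $\pi$ is supported in $X$ and the outputs on a cut vanish, then the agent's data vanish, by tracing nonzero outputs backwards. So $\operatorname{rank}\mathcal T_X\le\operatorname{cut}^*(X)$ for every $\Gamma$. Routing along the disjoint paths given by Menger's theorem attains equality. Hence there is a $\Gamma_0$ for which equality holds for every $X$.

Apply matroid intersection to the columns of $\mathcal T(\Gamma_0)$ and the rows of $\mathcal P$. This gives a common independent set $Z$ with
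$$|Z|=\min_X\{\operatorname{cut}^*(X)+\operatorname{rank}\mathcal P_{X^c}\}.$$
The matrix $\mathcal T(\Gamma_0)\operatorname{Diag}(\mathbf 1_Z)\mathcal P$ has rank $|Z|$. Its rank does not drop if $\operatorname{Diag}(\mathbf 1_Z)$ is replaced by a sufficiently close invertible diagonal matrix $\Xi$. Moreover,
$$(I-\Xi^{-1}\Gamma_0\Xi)^{-1}=\Xi^{-1}(I-\Gamma_0)^{-1}\Xi.$$
The coefficients $\Xi^{-1}\Gamma_0\Xi$ are admissible and thus give $\operatorname{rank}\mathcal{TP}\ge|Z|$. So almost every $\Gamma$ does.

Take a minimizing $X$, so that $W=\ker\mathcal P_{X^c}$. On $W$, the map $\mathcal{TP}$ has rank at most $\operatorname{cut}^*(X)$. Therefore
$$\dim\ker\mathcal{TP}\le\dim W-\operatorname{cut}^*(X)\le\dim(W\cap\ker\mathcal{TP}).$$
Both inequalities must be equalities, which proves the lemma. $\blacksquare$
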